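# Crystallographic phase retrieval in polynomial time from partial support information

Claude

*Autonomous unpublished manuscript*

**Abstract**: We show that partial support information makes phase retrieval from periodic, unmasked Fourier magnitudes tractable far beyond the sparsity $\sqrt N$. A random $k$-sparse signal with $k\le N/\mathrm{polylog}\,N$ is recovered stably, in polynomial time, from $k\,\mathrm{polylog}\,N$ magnitudes and any support estimate of size $O(k)$ that carries a fixed fraction of its energy. The estimate and the noise may be adversarial, and the output is in general a list. For entries of comparable size, an accuracy above $1/(J+1)$ by a fixed margin gives a list of length $J$, and this threshold is sharp. When all magnitudes are observed and $k\ge\sqrt N$, any $(k^2/N)\,\mathrm{polylog}\,N$ correct indices suffice. This also yields a running time of $\exp((k^2/N)\,\mathrm{polylog}\,N)$ without support information.

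**Keywords**: Phaseless compressive sensing; Partial support information; Crystallographic phase retrieval; Patterson matrix; List recovery.

## 1 Introduction

Phaseless compressive sensing asks for a sparse vector $x$ given $y=|Ax|+e$. For real Gaussian $A$, phaseless $\ell_1$ minimization succeeds with $O(k\log(N/k))$ measurements [18]. Zhou and Yu [20] added an estimate $\tilde T$ of the support $T$, with size $|\tilde T|=\rho k$ and accuracy $\alpha=|\tilde T\cap T|/|\tilde T|$. As in the linear theory [8], they found that weighting weakens the recovery condition when $\alpha>1/2$; see [10] for later work. The program analyzed in [20] is nonconvex. The experiments there use a semidefinite relaxation, whose unweighted version needs about $k^2$ measurements [13]. This leaves open what support information can do for an efficient algorithm.

We study this question for the periodic Fourier transform, the measurement of X-ray crystallography. All translates of $x$ then give the same data, so the Gaussian theory does not apply. For zero-padded data, Jaganathan, Oymak and Hassibi [11] recover random signals with $k\le N^{1/2-\epsilon}$, and [14] reaches the same range in higher dimensions. The guarantee in [11] stops there even when the support is given exactly, although its experiments then succeed up to $k\approx N/2$.

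The algorithms in [11, 14] start from extreme points of the support, and a periodic signal has none. For periodic data, local uniqueness and stability are studied in [9, 19]. Elser, Lan and Bendory [6] observe that a representative heuristic takes time exponential in $k^2/N$. We know of no earlier stable polynomial-time guarantee for random periodic signals with $k\ge N^{1/2+\epsilon}$, even with known support.

Our model is the following. Let $G$ be a product of at most three cyclic groups, of order $N\ge3$. Write its characters as vectors $a_\xi\in\mathbb C^G$ with unimodular entries, and put $\hat z(\xi)=a_\xi^*z$. Each nonzero frequency belongs to $\Omega$ independently with probability $m/N$, where $m=N$ is allowed. We observe
$$y_\xi=|\hat x(\xi)|+e_\xi\quad(\xi\in\Omega),\qquad \langle e^2\rangle\le\varepsilon^2,\qquad\text{where }\ \langle u\rangle:=\frac1m\sum_{\xi\in\Omega}u(\xi).\tag{1}$$
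The entries $x_t\in\mathbb C$ are i.i.d. and independent of $\Omega$. For an integer $k$ and some $K\ge1$ they satisfy
$$\mathbb P(x_t\ne0)=k/N,\qquad \mathbb E|x_t|^2=1/N,\qquad |x_t|\le K/\sqrt k.\tag{2}$$
Their law is otherwise arbitrary and unknown, so binary, positive, signed and complex signals are all included. With a large absolute constant $C_0$, we set
$$L=\log N,\quad \Delta=(2KL)^{C_0},\quad \Lambda=\Delta^{110},\qquad\text{and assume}\quad \Lambda\le k\le m/\Lambda.\tag{3}$$
The exponents have not been optimized. The algorithms know $k,K,m,\varepsilon$, and we count arithmetic operations and Hermitian eigendecompositions.

We prove three results.

* Every estimate with $|\tilde T|\le Kk$ and $\|x_{\tilde T}\|_2^2\ge1/K$ permits stable list recovery in polynomial time (Theorem 1). For entries of comparable size, the value $\alpha=1/2$ from [8, 20] is the threshold for a single output.
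* Much smaller estimates suffice if their false indices are absent or random (Theorem 2). For $m\le k^2$, about $k^2/m$ correct indices are enough.
* Without an estimate, a sparse solution can be found in time $\exp(O(\Lambda L(1+k^2/m)))$ (Corollary 1).

The algorithms do not solve the program of [20]. They follow the familiar plan of a spectral start and a gradient refinement [1, 2, 16], and they remove false indices with a filter adapted from robust statistics [3, 5]. The main difficulty is that for $m=N$ the measurements contain no randomness at all. Moreover, the linearized problem has $O(k)$-sparse null vectors, built from translates of $x$.

Section 2 contains the probabilistic estimates and Section 3 the local refinement. Arbitrary support estimates are treated in Section 4 and small ones in Section 5. Section 6 concludes.

We write $T=\mathrm{supp}(x)$, $m_*=\min\{m,k^2\}$, $\delta_r=\sqrt{r/m_*}$ and $\mathrm{dist}(z,x)=\min_{|c|=1}\|z-cx\|_2$. By (3), $k^{-1/2}\le\delta_k\le\Delta^{-55}$. The coordinate projection onto $S$ is $P_S$, and $z_S=P_Sz$. A best $r$-term approximation of $z$ is denoted by $z^{[r]}$. For a matrix $Z$, $\|Z\|$ is the operator norm and $\mathrm{off}(Z)$ is $Z$ with its diagonal deleted. We put
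$$\|Z\|_{r,s}=\max\{|g^*Zh|:\ \|g\|_2=\|h\|_2=1,\ \|g\|_0\le r,\ \|h\|_0\le s\},\qquad \|Z\|_r=\|Z\|_{r,r}.$$
Deleting the diagonal at most doubles these norms. Sorting the entries of a vector $h$ by modulus splits it into $r$-sparse blocks $h^{(l)}$ with
$$\sum_l\|h^{(l)}\|_2\le\|h\|_2+\|h\|_1/\sqrt r.\tag{4}$$
The letter $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ so large that $CK^{20}\le\Delta$ for each of them.

## 2 The Patterson Matrix

For a random variable $Z$, write $Z\prec a$ if $\|Z\|_{L^q}\le(2KLq)^Ca$ for all $q\ge1$. This relation is preserved by sums, products and maxima of $N^C$ terms, and it may be applied conditionally. By Markov's inequality with $q=20L$, it implies $|Z|\le\Delta a$ with probability at least $1-N^{-20}$.

Besides the standard Bernstein, symmetrization, contraction and Kahane inequalities, we use two published results.

*The Rudelson–Vershynin inequality* ([15]; [7, Lemma 12.36]). If $v_1,\dots,v_N\in\mathbb C^N$ satisfy $\|v_i\|_\infty\le1$ and the $\epsilon_i$ are independent random signs, then
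$$\mathbb E\Big\|\sum\epsilon_iv_iv_i^*\Big\|_r\le CL^2\sqrt r\,\Big\|\sum v_iv_i^*\Big\|_r^{1/2}.\tag{5}$$
The references state this for quadratic forms. The two versions are equivalent, since for Hermitian $Z$ the maximum of $|h^*Zh|$ over $2r$-sparse unit vectors lies between $\|Z\|_r$ and $2\|Z\|_r$.

*Decoupling* ([4, Theorem 3.1.1]). Let the $\zeta_t$ be independent, and consider a sum of Banach-valued terms $f_{t_1\dots t_d}(\zeta_{t_1},\dots,\zeta_{t_d})$ over distinct indices. Its $L^q$ norm is at most $C_d$ times that of the same sum with the $d$ arguments taken from $d$ independent copies of $(\zeta_t)$.

**Lemma 1.** *Let $v_1,\dots,v_N$ be the rows or the columns of the Fourier matrix. Let the $b_i$ be independent Bernoulli variables of mean $p$, and let $|w_i|\le1$ be fixed. Then*
$$\Big\|\sum b_iv_iv_i^*\Big\|_r\prec pN+r,\qquad \Big\|\sum(b_i-p)w_iv_iv_i^*\Big\|_r\prec\sqrt{rpN}+r.$$

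**Proof.** Let $A_q$ be the $L^q$ norm of the first quantity. By (5) and Kahane's inequality, $\|\sum\epsilon_ib_iv_iv_i^*\|_r$ has $L^q$ norm at most $CL^2\sqrt{qrA_q}$. Since $\sum v_iv_i^*=NI$, symmetrization gives $A_q\le pN+CL^2\sqrt{qrA_q}$. This proves the first bound. Symmetrization and contraction then give the second. ∎

From now on $B=\{t:b_t=1\}$ denotes a random set such that the pairs $(x_t,b_t)$ are i.i.d. and independent of $\Omega$, with $\mathbb E|B|=n\ge1$. An example is $B=T$, $n=k$. For $r\le m$ and $\ell\le N$, Lemma 1 gives
$$\|\langle aa^*\rangle-I\|_r\prec\delta_r,\tag{6}$$
$$\max_{|S|\le\ell}\big\|(a_\xi(t))_{\xi\in S,\,t\in B}\big\|^2\prec n+\ell.\tag{7}$$
The next lemma is Maurey's empirical method.

**Lemma 2.** *Let $Z$ be an $N\times N$ matrix with entries bounded by $\mu$, and let $a,\tau>0$. There is a set $\mathcal N$ with $\log|\mathcal N|\le CL^2\mu^2a^2/\tau^2$ such that, whenever $\|h\|_1\le a$, some $g\in\mathcal N$ satisfies $\|Z(h-g)\|_\infty\le\tau$.*

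**Proof.** If $\tau\ge\mu a$, take $\mathcal N=\{0\}$. Otherwise write $h$ as a convex combination of the $4N$ vectors $\sqrt2\,a\,\mathrm i^l\mathbf e_t$, and average $\lceil CL\mu^2a^2/\tau^2\rceil$ independent samples from it. By Hoeffding's inequality and a union bound, some such average is a valid $g$. Let $\mathcal N$ consist of all such averages. ∎

We also need a counterpart, for restricted norms, of the bounds on random submatrices in [17].

**Lemma 3.** *Let $Z$ be a fixed $N\times N$ matrix with entries bounded by $\mu$, and let $p=n/N$. For $1\le r,s\le N^2$,*
$$\|P_BZ\|_{r,s}\prec\sqrt p\,\|Z\|_{\lceil r/p\rceil,s}+\mu\sqrt{r+s}.$$

**Proof.** Consider the levels $\tau=2^l\mu\le\mu\sqrt s$, $l\ge0$. For each one, apply Lemma 2 with $a=\sqrt s$ and precision $\tau/4$, and put $I_g=\{i:|(Zg)_i|\ge3\tau/4\}$. Since $\mathbb E\exp(|B\cap I_g|-2p|I_g|)\le1$, we have
$$D_\tau:=\max_g\big(|B\cap I_g|-2p|I_g|\big)_+\prec s\mu^2/\tau^2.$$
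Let $h$ be an $s$-sparse unit vector, and let $N_\tau$ count the $i\in B$ with $|(Zh)_i|\ge\tau$. Then
$$N_\tau\le2p\,\#\{i:|(Zh)_i|\ge\tau/2\}+D_\tau.$$
Hence $\tau^2\min\{r,N_\tau\}\le8p\|Z\|_{\lceil r/p\rceil,s}^2+\tau^2D_\tau$. The $r$ largest values of $|(Zh)_i|^2$ on $B$ have sum at most $r\mu^2+\sum_\tau4\tau^2\min\{r,N_\tau\}$, and there are $O(L)$ levels. ∎

Define
$$R=\langle|\hat x|^2aa^*\rangle,\quad H=\langle\hat x^2aa^T\rangle,\quad E=\mathrm{off}(R)-xx^*,\quad E'=H-2xx^T.$$
The matrix $R$ is circulant, so it contains a copy of $xx^*$ along every translate of $T$. Thus $\|E\|_{2k}$ is not small. The central estimate says that it becomes small once one side is restricted to $T$.

**Lemma 4.** *We have $\max_{\xi\ne0}|\hat x(\xi)|\prec1$ and $|R_{00}-1|\prec\delta_k$. For $1\le r\le k$,*
$$\|\mathrm{off}(R)\|_r+\|H\|_r\prec\sqrt{r/k}.\tag{8}$$
*For $1\le r\le m$,*
$$\|P_BE\|_r\prec\delta_r+\delta_n,\qquad\|P_BEP_B\|_r\prec\delta_r+\delta_n^2,\qquad\|P_TE'\|_r\prec\delta_r+\delta_k.\tag{9}$$

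**Proof.** *Step 1: passing to all frequencies.* Put $X=x-\mathbb Ex$. Its entries are independent and centered, with modulus at most $2K/\sqrt k$ and variance at most $1/N$. Also $|\mathbb Ex_t|\le\sqrt k/N$, and $\hat X(\xi)=\hat x(\xi)$ for $\xi\ne0$. Bernstein's inequality gives $\|\hat X\|_\infty\prec1$ and $|\|X\|_2^2-1|\prec k^{-1/2}+k/N$. For vectors $X',X''$ put
$$\mathcal R(X',X'')_{ij}=\sum_{u-v=i-j}X'_u\overline{X''_v},\qquad \mathcal H(X',X'')_{ij}=\sum_{u+v=i+j}X'_uX''_v.$$
Apply Lemma 1 conditionally on $x$. The matrix $aa^T$ is $aa^*$ with its columns permuted by $t\mapsto-t$, and the missing zero frequency contributes $\prec r/N$. Therefore
$$\|R-\mathcal R(X,X)\|_r+\|H-\mathcal H(X,X)\|_r\prec\delta_r.\tag{10}$$
The diagonal of $\mathcal R(X,X)$ equals $\|X\|_2^2$, which gives the claim about $R_{00}$.

*Step 2: proof of (8).* Since $m_*\ge k$, (10) reduces the claim to $\mathrm{off}(\mathcal R(X,X))$ and $\mathcal H(X,X)$. Decouple their terms with $u\ne v$, so that $X',X''$ become independent copies of $X$.

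The terms of $\mathcal H$ with $u=v$ give entries bounded by $32K^2/k$, both before and after decoupling, because $2u=d$ has at most eight solutions. They contribute $\prec r/k$. The terms of $\mathcal R(X',X'')$ with $u=v$ give a multiple of $I$ of size $\prec k^{-1/2}$.

It remains to bound $\|\sum_uX'_uU^uZ\|_r$. Here $U^u$ is translation by $u$, and $Z$ is a circulant matrix independent of $X'$, with eigenvalues satisfying $\max|\sigma_\xi|\prec1$. By symmetrization and contraction, we may replace $X'$ by $CKk^{-1/2}$ times a standard complex Gaussian vector. The matrix then becomes
$$CK(kN)^{-1/2}\sum_\xi g_\xi\sigma_\xi a_\xi a_\xi^*,$$
with independent standard complex Gaussians $g_\xi$. By symmetry, contraction and (5), its restricted norm is $\prec(kN)^{-1/2}\sqrt{rN}=\sqrt{r/k}$.

*Step 3: coincident indices.* The diagonal entries of $E$ are $\prec1/k\le\delta_1$. Those of $E'$ are $\prec k^{-1/2}\le\delta_k$ by (8). For (9) we may therefore consider
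$$\big(b_ic_j\mathcal R(X',X'')_{ij}\big)_{i\ne j}\quad\text{and}\quad\big(b_i\mathcal H(X',X'')_{ij}\big)_{i\ne j}.\tag{11}$$
Here $c\equiv1$ or $c=b$, and $B=T$ in the second matrix. In the *coupled* case $X'=X''=X$. In the *decoupled* case $b,c,X',X''$ are taken from four independent copies of the model. The terms in which $i,j,u,v$ are not distinct are of three kinds.

(i) The first kind has $(u,v)=(i,j)$, or $(u,v)=(j,i)$ in $\mathcal H$. In the coupled case these terms give the restrictions of $\mathrm{off}(XX^*)$ and $2\,\mathrm{off}(XX^T)$. Replacing $X$ by $x$ costs $\prec\sqrt{r/N}$, and yields the terms subtracted in $E$ and $E'$.

In the decoupled case they give off-diagonal parts of rank-one matrices. We have $\sum b_i|X'_i|^2\prec n/N+1/k$ and $\|(X'')^{[r]}\|_2\prec\min\{1,\sqrt{r/k}\}$, and likewise with $X',X''$ exchanged. So the contribution is $\prec\delta_n+\delta_r$ with one selector. With two selectors it is $\prec n/N+1/k\le\delta_n^2+\delta_r$.

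(ii) The second kind has $v=i$ or $u=j$ in $\mathcal R$, where a term with both is counted once. For $v=i$, column $j$ has squared norm at most $\sum_{i\ne j}|X'_{2i-j}|^2|X''_i|^2$. For $u=j$, the rows obey the same kind of bound.

(iii) The third kind has $u=v$ in $\mathcal H$. Column $j$ has squared norm at most $8\sum_{u\ne j}b_{2u-j}|X'_u|^2|X''_u|^2$.

In (ii) and (iii), coupled or not, each summand is at most $16K^4/k^2$ and has mean at most $4K^2/N^2$. Each shares a site of $G$ with a bounded number of other summands. So each sum splits into boundedly many sums of independent terms, and is $\prec1/N+1/k^2\le2/m_*$. A matrix whose columns, or whose rows, have norm at most $c$ has restricted norm at most $c\sqrt r$. Hence (ii) and (iii) contribute $\prec\delta_r$.

*Step 4: distinct indices.* Decouple the remaining terms, and add back the decoupled coincident terms bounded in Step 3. It now suffices to estimate (11) in the decoupled case.

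Let $Z$ be the off-diagonal part of $\mathcal R(X',X'')$ or $\mathcal H(X',X'')$. Then $\|Z\|\le2\|\hat X'\|_\infty\|\hat X''\|_\infty\prec1$. By Bernstein's inequality, its largest entry is $\mu\prec N^{-1/2}+1/k\prec m_*^{-1/2}$. Lemma 3 gives
$$\|P_BZ\|_r\prec\sqrt p+\delta_r.$$
For an independent copy $B'$ of $B$, apply Lemma 3 to the rows and then to the columns:
$$\|P_BZP_{B'}\|_r\prec\sqrt p\,\Big(\sqrt p+\sqrt{r/(pm_*)}\Big)+\delta_r\prec p+\delta_r.$$
Since $p=n/N\le\delta_n^2$, this proves (9). ∎

The following estimate will control the nonlinearity in the refinement.

**Lemma 5.** *Let $1/k\le f\le1$. Let $\mathcal U$ be a fixed family of functions of $\xi$, each bounded by $1$ and supported on at most $fN$ frequencies, with $\log|\mathcal U|\le D:=CL^2kf$. Then*
$$\max_{u\in\mathcal U}|\langle\overline{\hat x}\,u\rangle|\prec f(\delta_k+\sqrt f).$$

**Proof.** The $L^q$ norm of a maximum over $\mathcal U$ is at most $e$ times the largest $L^{q+D}$ norm. Condition on $x$. By Bernstein's inequality, the maximal deviation of $\langle\overline{\hat x}u\rangle$ from its mean over $\Omega$ is $\prec\sqrt{Df/m}+D/m\prec f\delta_k$.

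That mean equals $\sum_t\bar x_t\check u_t$, where $\check u=N^{-1}\sum_{\xi\ne0}u(\xi)a_\xi$. It is centered because $\sum_t\check u_t=0$. Symmetrize, and apply Hoeffding's inequality conditionally on $x$. This bounds its maximum by $\sqrt{D/k}\,\max_u\|\check u_T\|_2$ in the sense of $\prec$. Finally, (7) gives
$$\max_u\|\check u_T\|_2^2\prec(k+fN)\,fN/N^2=f(k/N+f).\qquad∎$$

Let $\mathcal E$ be the event on which (6), (7) and Lemma 4 hold with "$\le\Delta\,\cdot$" in place of "$\prec$", for all $r,\ell$ and for both $B$ and $T$. We require the same of Lemma 5 for the $O(L)$ fixed families defined in Section 3. We also require the Bernstein bounds
$$\big||T|/k-1\big|+\big|\|x\|_2^2-1\big|\le\Delta/\sqrt k\le\nu:=\Delta^{-50}.\tag{12}$$
Then $\mathbb P(\mathcal E)\ge1-N^{-10}$. **All remaining arguments are deterministic on $\mathcal E$.**

**Definition 1.** *Let $\tilde y$ be $y$ with its entries clipped to $[0,\Delta]$. The Patterson matrix of the data is $Y=\mathrm{off}\langle\tilde y^2aa^*\rangle$. We put $F=Y-xx^*$.*

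The entries of $Y$ form the empirical autocorrelation, known in crystallography as the Patterson function, with its peak at the origin removed.

**Lemma 6.** *For $1\le r\le m_*/\Delta^2$ we have $\|Y\|_r\le4\Delta^2$ and*
$$\|P_BF\|_r\le C\Delta^3(\delta_r+\delta_n+\varepsilon),\qquad\|P_BFP_B\|_r\le C\Delta^3(\delta_r+\delta_n^2+\varepsilon).$$

**Proof.** By (6), $\langle|\hat g|^2\rangle\le2$ for all $r$-sparse unit vectors $g$. This gives the bound on $Y$, and also $\langle1\rangle\le2$.

Put $w=\tilde y^2-|\hat x|^2$. Then $|w|\le\min\{\Delta^2,2\Delta|e|\}$ and $F=E+\langle waa^*\rangle-\langle w\rangle I$, where $|\langle w\rangle|\le3\Delta\varepsilon$. For weights $0\le\omega\le1$ and a unit vector $v$ supported on $B$, (7) with $\ell=\lceil m\langle\omega\rangle\rceil$ gives
$$\langle\omega|\hat v|^2\rangle\le2\Delta\,(n/m+\langle\omega\rangle).$$
Taking $\omega=w^2/\Delta^4$, Cauchy–Schwarz yields $\langle|w\hat v\hat g|\rangle\le C\Delta^3(\delta_n+\varepsilon)$. If $g$ is also supported on $B$, taking $\omega=|w|/\Delta^2$ yields $\langle|w\hat v\hat g|\rangle\le C\Delta^3(\delta_n^2+\varepsilon)$. Now use (9). ∎

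## 3 Local Refinement

Set
$$\eta_j=2^{-j}\Delta^{-19},\qquad\kappa=\frac1{1000\Delta},\qquad\gamma=\frac1{N\Delta^7},\qquad\phi(t)=\min\{t,80\Delta^2\}.$$
The refinement starts from a $2k$-sparse vector $z_0$. At stage $j$, write $\eta=\eta_j$ and define
$$V(z)=\big\langle\phi(|\hat z|^2-\tilde y^2)\,\hat z\,a\big\rangle+\mathrm i\,\mathrm{Im}(z_j^*z)\,z_j+\frac{\kappa\eta}{\sqrt k}\,\mathrm{sgn}(z),\tag{13}$$
where $\mathrm{sgn}$ is the entrywise complex sign and $\mathrm{sgn}(0)=0$. Starting from $z=z_j$, repeat the following step $\lceil N\Delta^{10}\rceil$ times: replace $z$ by the Euclidean projection of $z-\gamma V(z)$ onto
$$\mathcal B_j=\{z:\|z-z_j\|_1\le2\sqrt k\,\eta\}.$$
Then put $z_{j+1}=z^{[2k]}$. The output is $z_j$ for the first $j$ with $\eta_j<\Delta^5\varepsilon$. Since $\Delta^{10}\le N$, the cost is polynomial in $N$ and $\log(1/\varepsilon)$.

**Lemma 7.** *If $\mathrm{dist}(z_0,x)\le\Delta^{-19}$, then the output $x^\sharp$ satisfies $\mathrm{dist}(x^\sharp,x)\le\Delta^5\varepsilon$.*

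**Remark 1.** The start may depend on the data in any way, and the nonzero entries of $x$ may be arbitrarily small. The $\ell_1$ term in (13) replaces restricted strong convexity, which fails here. Indeed, the sparse vector $h=\mathrm i(U^d+U^{-d})x$ has $\mathrm{Re}(\overline{\hat x}\hat h)\equiv0$.

**Proof of Lemma 7.** Suppose that $\mathrm{dist}(z_j,x)\le\eta$ and $\varepsilon\le\Delta^{-5}\eta$. Rotate $x$ so that $z_j^*x\ge0$, which does not affect our estimates. Then $\|z_j-x\|_2\le\eta$. Since $z_j-x$ is $4k$-sparse, $x\in\mathcal B_j$.

Let $z\in\mathcal B_j$ and $h=z-x$, with $\|h\|_2\le\eta$. Then $\|h\|_1\le4\sqrt k\,\eta$, so (4) and (6) give $\langle|\hat h|^2\rangle\le50\eta^2$. We claim that
$$\mathrm{Re}\,h^*V(z)\ge\kappa^2\eta^2/2\qquad\text{if }\|h\|_2\ge\eta/5.\tag{14}$$

*Step 1: noise.* Replace $\tilde y^2$ by $|\hat x|^2$ in (13). The value of $\phi$ changes by at most $2\Delta|e|$, and it does not change where $|\hat z|\ge9\Delta$. So $\mathrm{Re}\,h^*V(z)$ changes by at most $18\Delta^2\langle|e\hat h|\rangle\le C\Delta^{-3}\eta^2$. With $\sigma=\mathrm{Re}(\overline{\hat x}\hat h)$, the first term of (13) now contributes $\langle\Psi\rangle$, where
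$$\Psi=\phi(2\sigma+|\hat h|^2)\,(\sigma+|\hat h|^2).$$

*Step 2: the cubic term.* Put $\theta=\Delta^{-4}$ and $f=\eta^2/\theta^2\le\Delta^{-30}$. Suppose first that $kf\ge1$. Lemma 2 gives a fixed net, of logarithmic size at most $CL^2kf$, that contains some $g$ with $\|\hat g-\hat h\|_\infty\le\theta$. Define
$$u_g=|\hat g|^2\hat g\;\mathbf 1\{2\theta\le|\hat g|\le7\Delta\}.$$
On the support of $u_g$ we have $|\hat h|\ge\theta$. By Parseval's identity this support has at most $fN$ points. The family included in $\mathcal E$ for stage $j$ consists of all $u_g/(7\Delta)^3$ with $g$ in the net and with at most $fN$ nonzero values. Hence
$$|\langle\overline{\hat x}u_g\rangle|\le C\Delta^4f(\delta_k+\sqrt f)\le C\Delta^{-3}\eta^2.$$
At every $\xi\in\Omega$ we have
$$\Psi\ge2\sigma^2+3\,\mathrm{Re}(\overline{\hat x}u_g)-36\,\theta\Delta|\hat h|^2.\tag{15}$$
To see this, suppose first that $|\hat g|>7\Delta$. Then $u_g=0$, $|\hat h|\ge6\Delta$ and $|\sigma|\le|\hat h|^2/6$. Thus $\Psi\ge20\Delta^2|\hat h|^2\ge2\sigma^2$.

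If $|\hat g|\le7\Delta$, then $|\hat h|\le8\Delta$ and no clipping occurs, so $\Psi=2\sigma^2+3\sigma|\hat h|^2+|\hat h|^4$. It suffices to check that $\big||\hat h|^2\hat h-u_g\big|\le12\theta|\hat h|^2$. When $|\hat g|<2\theta$, this follows from $|\hat h|\le3\theta$. Otherwise $|\hat g|\le2|\hat h|$, and it follows from the mean value inequality.

If $kf<1$, then $\|\hat h\|_\infty\le4\theta$, and (15) holds with $u_g$ replaced by zero. In both cases,
$$\langle\Psi\rangle\ge Q(h)-C\Delta^{-3}\eta^2,\qquad Q(h):=2\langle\sigma^2\rangle=h^*Rh+\mathrm{Re}\,h^*H\bar h.$$

*Step 3: the quadratic term.* Write $h_1=h_T$ and $h_2=h_{T^c}$. Substitute $R=R_{00}I+xx^*+E$ and $H=2xx^T+E'$ into $Q(h)-Q(h_2)$. Every term involving $E$ or $E'$ has $h_1$ on one side. So (9) and (4) give
$$Q(h)\ge Q(h_2)+\|h_1\|_2^2+3(\mathrm{Re}\,x^*h)^2-(\mathrm{Im}\,x^*h)^2-C\Delta\delta_k\eta^2.$$
The second term of (13) contributes $(\mathrm{Im}\,z_j^*h)^2\ge(\mathrm{Im}\,x^*h)^2-3\eta^3$. For the third term,
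$$\mathrm{Re}\,h^*\mathrm{sgn}(z)\ge\|z\|_1-\|x\|_1\ge\|h_2\|_1-\sqrt{2k}\,\|h_1\|_2.$$
Since $\sqrt2\,\kappa\eta\|h_1\|_2\le\frac12\|h_1\|_2^2+\kappa^2\eta^2$, we obtain
$$\mathrm{Re}\,h^*V(z)\ge\tfrac12\|h_1\|_2^2+Q(h_2)+\frac{\kappa\eta}{\sqrt k}\|h_2\|_1-\kappa^2\eta^2-C\Delta^{-3}\eta^2.\tag{16}$$
Let $r=\lceil4\kappa^2k\rceil\le9\kappa^2k$. If $\|h_2\|_1>\sqrt r\,\eta$, then the $\ell_1$ term in (16) is at least $2\kappa^2\eta^2$, and $Q(h_2)\ge0$ gives (14). Otherwise (8) and (4) give
$$Q(h_2)\ge R_{00}\|h_2\|_2^2-12\Delta\kappa\eta^2=R_{00}\|h_2\|_2^2-0.012\,\eta^2.$$
As $\frac12\|h\|_2^2\ge0.02\,\eta^2$, (14) follows again.

*Step 4: convergence.* Distinguishing $|\hat z|\le10\Delta$ from $|\hat z|>10\Delta$ shows that
$$|\phi(|\hat z|^2-\tilde y^2)\hat z|\le110\Delta^2(|\hat h|+|e|).$$
By orthogonality of the characters, $\|V(z)\|_2\le C\sqrt N\Delta^2\eta$. The projection onto $\mathcal B_j$ does not increase the distance to $x$. If $\eta/5\le\|h\|_2\le\eta$, one step therefore lowers $\|h\|_2^2$ by at least
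$$\gamma\kappa^2\eta^2-C\gamma^2N\Delta^4\eta^2\ge\gamma\kappa^2\eta^2/2.$$
If $\|h\|_2<\eta/5$, the next error is at most $\eta/5+\gamma\|V(z)\|_2\le\eta/4$. Since $2/(\gamma\kappa^2)\le N\Delta^{10}$, the stage ends with $\|h\|_2\le\eta/4$. Thresholding at most doubles the error, because $x$ is $2k$-sparse. Thus $\mathrm{dist}(z_{j+1},x)\le\eta_{j+1}$, and induction finishes the proof. ∎

Our starting points have the form
$$\Gamma(v)=(Yv)^{[2k]}\big/\|(Yv)^{[2k]}\|_2.$$
For $c\ne0$ and $\tau<1/4$,
$$\|(Yv-cx)^{[4k]}\|_2\le\tau|c|\quad\Longrightarrow\quad\mathrm{dist}(\Gamma(v),x)\le4\tau+\nu.\tag{17}$$
Indeed, restrict to the union of $T$ and the support of $(Yv)^{[2k]}$. There $(Yv)^{[2k]}$ is at least as close to $Yv$ as $cx$ is. Hence $\|(Yv)^{[2k]}-cx\|_2\le2\tau|c|$, and normalizing with (12) gives (17).

## 4 Arbitrary Support Estimates

An adversary can fill $\tilde T$ with pieces of translates of $T$, so the leading eigenvector of $Y$ on $\tilde T$ may be useless. We first reduce the number of large eigenvalues.

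**Algorithm 1.**

1. Start with $w=\mathbf 1_{\tilde T}$. Write $W=\mathrm{diag}(w)$, and let $\Pi$ be the spectral projection of $Y_w=W^{1/2}YW^{1/2}$ onto the eigenvalues that are at least $1/(4K)$.
2. While $\mathrm{rank}\,\Pi>4K^4$, replace each $w_t$ by $w_t-c\,\Pi_{tt}$, using the largest $c$ that keeps $w\ge0$, and recompute $\Pi$.
3. For each $t\in\tilde T$, form the candidate $\Gamma(W^{1/2}\Pi\mathbf e_t)$ if it is defined.
4. Refine each candidate as in Section 3.

**Theorem 1.** *Assume (2) and (3). With probability at least $1-N^{-10}$, the following holds simultaneously for all $0<\varepsilon\le1/\Lambda$, all noise vectors as in (1), and all $\tilde T\subseteq G$ with*
$$|\tilde T|\le Kk,\qquad\|x_{\tilde T}\|_2^2\ge1/K.$$

*(a) In time polynomial in $N$ and $\log(1/\varepsilon)$, Algorithm 1 returns at most $|\tilde T|$ vectors, one of which satisfies*
$$\mathrm{dist}(x^\sharp,x)\le\Lambda\varepsilon.\tag{18}$$

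*(b) Suppose also that $|x_t|\ge1/(K\sqrt k)$ on $T$, and that $\alpha\ge\frac1{J+1}+\frac1K$ for a given integer $1\le J\le K$. Then the list can be reduced in polynomial time to at most $J$ vectors, one of which satisfies (18).*

**Remark 2.** For fixed $K$ the theorem uses $m=k\log^{O(1)}N$ magnitudes and allows $k=N/\log^{O(1)}N$. Both are optimal up to logarithms, since continuous amplitudes require order $k$ measurements even when $T$ is known. Without noise, $\varepsilon$ may be taken arbitrarily small. Increasing $K$ accommodates poorer estimates and smaller margins at polynomial cost in $K$.

**Remark 3.** The threshold $1/(J+1)$ is sharp. Let $\tilde T$ be the union of $J+1$ translates of $T$. Its accuracy is at least $1/(J+1)$ for each corresponding translate of $x$, and these translates give the same data. Any valid list must contain them all. In particular, $\alpha=1/2$ is the threshold for recovering $x$ together with its position.

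**Remark 4.** Compressible signals are covered as well. If $x+x'$ is measured, for an arbitrary $x'$, then by (4) and (6) the tail acts as additional noise of size at most $\sqrt2(\|x'\|_2+\|x'\|_1/\sqrt k)$.

**Proof of Theorem 1.** Let $r=\lceil Kk\rceil+4k$. Lemma 6 with $B=T$ gives
$$\|P_TF\|_r\le\nu,\qquad\|Y\|_r\le4\Delta^2.\tag{19}$$
In particular, $\|P_TFP_{\tilde T}\|\le\nu$ for every allowed $\tilde T$.

(a) Put $x_w=W^{1/2}x$. We show by induction that $\|x_w\|_2^2\ge1/(2K)$ throughout Step 2. Let
$$u=x_w/\|x_w\|_2,\qquad P'=P_T-uu^*,\qquad D=\mathrm{rank}\,\Pi.$$
Since $Y_w=x_wx_w^*+W^{1/2}FW^{1/2}$ and $P'x_w=0$, we have $\|P'Y_w\|\le\nu$. On the range of $\Pi$, the inverse of $Y_w$ has norm at most $4K$. Therefore
$$\|P'\Pi\|\le4K\nu,\qquad\mathrm{Tr}(P_T\Pi)\le1+(4K\nu)^2D.\tag{20}$$
Of the weight removed in one round, the fraction taken from $T$ is thus at most $1/D+(4K\nu)^2\le1/(2K^4)$. The total weight is at most $Kk$, and $|x_t|^2\le K^2/k$. So $\|x_w\|_2^2$ decreases by at most $1/(2K)$ over all rounds, as claimed. Also $\Pi_{tt}=0$ whenever $w_t=0$. Each round therefore sets a new weight to zero, and there are at most $|\tilde T|$ rounds.

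At termination $D\le4K^4$. We have $\|Y_wu-\|x_w\|_2^2u\|_2\le\nu$, and $\|x_w\|_2^2$ exceeds the spectral cutoff by at least $1/(4K)$. Hence $\|(I-\Pi)u\|_2\le4K\nu$. Together with (20), this gives the Frobenius bound
$$\|\Pi P_T-uu^*\|_{\mathrm F}\le4K\nu(1+\sqrt D)\le12K^3\nu.$$
Since $\sum|u_t|^2=1$, some $t\in T\cap\tilde T$ with $u_t\ne0$ satisfies
$$\|\Pi\mathbf e_t-\bar u_tu\|_2\le12K^3\nu|u_t|.$$
Put $v=W^{1/2}\Pi\mathbf e_t$ and $c=\bar u_t\|x_w\|_2$. We have $YW^{1/2}u=\|x_w\|_2\,x+FW^{1/2}u$, so (19) gives
$$\|(Yv-cx)^{[4k]}\|_2\le(\nu+48\Delta^2K^3\nu)|u_t|\le CK^4\Delta^2\nu\,|c|.$$
By (17), the candidate $z^\circ=\Gamma(v)$ has $\mathrm{dist}(z^\circ,x)\le d:=\Delta^{-47}$. Lemma 7 now proves (a).

(b) We prune the candidates before refining them. Put $\tau=\Delta^{-42}$. For a candidate $z$, let
$$S(z)=\{t:\ 1/(2K\sqrt k)\le|z_t|\le2K/\sqrt k\}.$$
Call $z$ *admissible* if
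$$\|z-z_{S(z)}\|_2\le\tau,\qquad|S(z)|\le(1+\tau)k,\qquad\|(Yz-z)^{[2k]}\|_2\le\tau.$$

First, $z^\circ$ is admissible. After aligning phases, each $t$ in the symmetric difference of $S(z^\circ)$ and $T$ has $|z_t^\circ-x_t|\ge1/(2K\sqrt k)$. This set therefore has at most $4K^2d^2k$ points, which with (12) gives the first two conditions. The third follows from (19), (12) and
$$Yz^\circ-z^\circ=(Y-I)(z^\circ-x)+Fx+(\|x\|_2^2-1)x.$$

Next we claim that every admissible $z$ satisfies
$$|S(z)\cap T|\ge k/(4K^5)\quad\Longrightarrow\quad\mathrm{dist}(z,x)\le\Delta^{-19}.\tag{21}$$
Write $S=S(z)$ and $c=x^*z$. By (19) and the third condition, $\|z_T-cx\|_2\le2\tau$. The hypothesis of (21) gives $\|z_T\|_2\ge1/(4K^4)$, so $|c|\ge1/(8K^4)$. The first condition then gives $\|x_{T\setminus S}\|_2\le24K^4\tau$, and the lower bound on $|x_t|$ yields $|T\setminus S|\le\tau k$.

By the second condition and (12), $|S\setminus T|\le3\tau k$. Hence $\|z_{T^c}\|_2\le\tau+2K\sqrt{3\tau}$, and so $\|z-cx\|_2\le CK\sqrt\tau$. Since $\|z\|_2=1$, (21) follows.

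Now go through the admissible candidates in any order. Keep $z$ if $S(z)$ contains more than $|\tilde T|/(J+1)$ unmarked points of $\tilde T$, and then mark those points. At most $J$ candidates are kept.

Suppose that none of them is within $\Delta^{-19}$ of $x$. By (21), at most $Jk/(4K^5)\le k/(4K^4)$ points of $T$ are ever marked. The energy assumption implies $|\tilde T|\ge k/K^3$. So when $z^\circ$ is examined, the number of unmarked points of $\tilde T$ in $S(z^\circ)$ is at least
$$\alpha|\tilde T|-\frac k{4K^4}-4K^2d^2k>\frac{|\tilde T|}{J+1}.$$
Thus $z^\circ$ is kept, a contradiction. Applying Lemma 7 to the kept candidates completes the proof. ∎

## 5 Small Support Estimates

We now ask how little support information suffices. Let $B$ be a random set as in Section 2, with $\mathbb E|B|=n$. The estimate may be any subset of $B$, and the algorithm does not need to know $B$.

**Algorithm 2.** Compute a unit eigenvector $v$ for the largest eigenvalue of the principal submatrix of $Y$ on $\tilde T$. Extend it by zero, and refine $\Gamma(v)$ as in Section 3.

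**Theorem 2.** *Assume (2) and (3). With probability at least $1-N^{-10}$, the following holds simultaneously for all $\tilde T\subseteq B$ and all noise vectors as in (1). If $\beta=\|x_{\tilde T}\|_2^2>0$ and*
$$\min\{m,k^2\}\ge\Lambda\Big(\frac{|\tilde T|}{\beta^2}+\frac n\beta\Big),\qquad0<\varepsilon\le\frac\beta\Lambda,\tag{22}$$
*then Algorithm 2 returns, in time polynomial in $N$ and $\log(1/\varepsilon)$, a single vector with $\mathrm{dist}(x^\sharp,x)\le\Lambda\varepsilon$.*

**Remark 5.** Let the nonzero entries have modulus $k^{-1/2}$, so that $\beta=\alpha\rho$. The choice $\tilde T=B$ models an estimate with independent errors. For $m\le k^2$, the first condition in (22) becomes, up to a constant factor,
$$m\ge\Lambda\,\frac{k}{\alpha^2\rho}.$$
So random errors show no threshold at $\alpha=1/2$, in contrast with Remark 3.

**Remark 6.** For the same signals take $B=T$, $m=N$ and $k\ge\sqrt N$. Then *every* set of at least $2\Lambda k^2/N$ points of $T$ determines $x$ in polynomial time. This is optimal up to the factor $4\Lambda$. Indeed,
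$$\sum_{d\ne0}|T\cap(T+d)|=|T|(|T|-1),$$
so some set of at least $k^2/(2N)$ points lies in the supports of both $x$ and a translate of $x$. This lower bound concerns $x$ itself. It does not exclude recovery up to translation from fewer points.

**Proof of Theorem 2.** We have $\beta\le2$ and $k\le K^2|\tilde T|/\beta$. With $r=|\tilde T|+4k$, condition (22) gives
$$\delta_{|\tilde T|}^2\le\beta^2/\Lambda,\qquad\delta_n^2\le\beta/\Lambda,\qquad\delta_r^2\le6K^2\beta/\Lambda.$$
Lemma 6 therefore yields
$$\|P_{\tilde T}FP_{\tilde T}\|\le\nu\beta,\qquad\|P_BF\|_r\le\nu\sqrt\beta.$$
Comparing $v$ with the unit vector $x_{\tilde T}/\sqrt\beta$, we find
$$|x^*v|^2+\nu\beta\ge v^*Yv\ge\beta-\nu\beta.$$
So $c=x^*v$ satisfies $|c|\ge\sqrt\beta/2$. Since $Yv-cx=Fv$ and $F$ is Hermitian,
$$\|(Yv-cx)^{[4k]}\|_2\le\nu\sqrt\beta\le2\nu|c|.$$
By (17), $\mathrm{dist}(\Gamma(v),x)\le9\nu$, and Lemma 7 applies. ∎

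Support information this small can be guessed.

**Corollary 1.** *Assume (2), $20\Lambda\le k\le m/(20\Lambda)$ and $0<\varepsilon\le k/m$. With probability at least $1-N^{-10}$, and without any support estimate, one can compute in time*
$$\exp\!\big(C\Lambda L(1+k^2/m)\big)\cdot\mathrm{poly}(\log(1/\varepsilon))$$
*a list containing a vector that satisfies (18). Given $s=|T|$, one can in the same time find an $s$-sparse $z$ with $\langle(|\hat z|-y)^2\rangle^{1/2}\le4\Lambda\varepsilon$.*

**Remark 7.** For $m=N$, fixed $K$ and $k=N^b$ with $1/2<b<1$, the time is $\exp(N^{2b-1+o(1)})$. Enumerating supports takes $\exp(N^{b+o(1)})$. Up to logarithms, our exponent is the hardness parameter $k^2/N$ proposed and tested numerically in [6].

**Proof of Corollary 1.** Put $j=\lceil6\Lambda k^2/m_*\rceil\le k/2$, and run Algorithm 2 on every $j$-element subset of $G$. By (12), the positions of the $j$ largest entries of $x$ form a subset of $T$ with $\beta\ge j/(2k)$. For this subset,
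$$\frac j{\beta^2}+\frac k\beta\le\frac{6k^2}j\le\frac{m_*}\Lambda,\qquad\frac\beta\Lambda\ge\frac km.$$
So Theorem 2 applies with $B=T$. There are at most $N^j$ subsets, which gives the running time.

For the last claim, truncate each output to its $s$ largest entries and select the best fit to the data. The truncation of the correct output is within $2\Lambda\varepsilon$ of $x$. By (6), its residual is at most $\varepsilon+2\sqrt2\,\Lambda\varepsilon\le4\Lambda\varepsilon$. ∎

## 6 Conclusion

For random sparse signals, partial support information gives stable polynomial-time recovery from periodic Fourier magnitudes, at nearly linear sparsity and with a nearly minimal number of measurements. For adversarial estimates and entries of comparable size, accuracy $1/(J+1)$ is the threshold for a list of length $J$. With all magnitudes and an error-free estimate, about $k^2/N$ indices are sufficient, and in the worst case necessary, to identify the signal.

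Several questions remain open. Our logarithmic factors are large, so the results are asymptotic, and we do not reach $k=cN$. We have not proved that every sparse solution found in Corollary 1 is close to a translate or a conjugate reflection of $x$. It would also be interesting to know whether the exponent $k^2/N$ is necessary for stable recovery when no support information is available.
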